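# Exact Separation Constants for Kernel Tests under Data Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrab and Kim (2025) proved that, when an adversary may replace $r$ observations, the minimax separation for kernel two-sample and independence testing has order $n^{-1/2}+r/n$. We determine the constants behind this rate. Consider any bounded kernel with feature diameter $D$, any sample sizes $n\le m$ and any $r=o(n)$. We show that the minimax separation in MMD is
$$\frac{2Dr}{n}+\bigl(c+o(1)\bigr)\frac D2\sqrt{\frac1n+\frac1m},$$
where $c$ solves an explicit scalar equation and lies within $10^{-6}$ of $z_{\alpha/2}+z_\beta$. This holds for a range of testing errors that contains all $\alpha,\beta\le0.05$. Both terms are attained by permutation tests with finite-sample validity, whereas the earlier dcMMD test needs a separation of at least $3Dr/n$. For HSIC we find the exact leading constant when $r\ll\sqrt n$ and when $\sqrt n\ll r\ll n$. Taking $r=0$ shows that, for the usual kernels, the ordinary MMD and HSIC permutation tests are asymptotically minimax including the constant.

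## 1 INTRODUCTION

An analyst who fears that some observations have been tampered with must decide how much sensitivity to give up for protection. Separation rates answer this question only in part. Once the number $r$ of corrupted points is well above $\sqrt n$, the smallest detectable signal is governed by $r/n$, and a loss in its constant cannot be repaired by collecting more data of the same quality. We therefore look for tests that (i) keep the finite-sample validity of permutation tests, (ii) apply to every bounded kernel, and (iii) reach the minimax separation itself and not only its order.

**Robust testing.** Exact optimality under contamination goes back to Huber (1965) for simple hypotheses, and to Rieder (1978) for neighbourhoods shrinking at rate $n^{-1/2}$. Acharya et al. (2021) study rates for discrete distributions under an adversary who sees the sample. Liu and Briol (2025) construct robust kernel goodness-of-fit tests. Our starting point is the main result of Schrab and Kim (2025): their dcMMD and dcHSIC tests detect a separation of order $\sqrt{\log(e/(\alpha\wedge\beta))/n}+r/n$. The matching lower bound there is for translation-invariant kernels and $\alpha\asymp\beta$, and the two-sample result assumes $n\asymp m$.

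**Permutation tests.** The DC procedure of Schrab and Kim raises the permutation threshold by $2r$ times the sensitivity of the statistic. One half pays for corruption of the statistic and the other for corruption of its permuted copies. The second payment can be made much smaller. A random permutation scatters the corrupted points, so their joint effect grows like $\sqrt r$ instead of $r$.

**Kernel MMD and HSIC.** For clean data, the $n^{-1/2}$ testing rate in the MMD (Gretton et al., 2012) and HSIC (Gretton et al., 2005) metrics is established in Kim and Schrab (2023); see Schrab (2025) for a survey. Recent work gives non-asymptotic power bounds for the MMD permutation test (Maillard and Saumard, 2026), attains the rate in sub-quadratic time (Choi et al., 2026), and extends estimation lower bounds to general kernels (Cribeiro-Ramallo et al., 2026). Exact separation constants are classical for smoothness classes in Gaussian models (Ingster and Suslina, 2003). We know of no such constant for the kernel metrics at fixed $\alpha$ and $\beta$, even when $r=0$.

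**Outline and summary.** Section 2 introduces the sharp DC procedure (SDC). Section 3 gives our main result, the two-term expansion of the minimax MMD separation. It also gives finite-sample bounds that need neither $n\asymp m$, nor $\alpha\asymp\beta$, nor translation invariance. Section 4 treats independence. Section 5 credits the tools we build on, and Section 6 lists what remains open. All proofs are in the appendix.

**Notation.** We write $\xi$ for a standard normal variable, $\varphi$ for its density and $\bar\Phi$ for its upper tail, and define $z_u$ by $\bar\Phi(z_u)=u$. Kernels $k,\ell$ are bounded and measurable, with separable reproducing kernel Hilbert spaces and feature maps $f(x)=k(x,\cdot)$ and $g(x)=\ell(x,\cdot)$. The feature diameter
$$D_k=\sup_{x,x'}\|f(x)-f(x')\|$$
is assumed positive. If $0\le k\le K$ then $D_k\le\sqrt{2K}$, with equality for Gaussian, Laplace and Matérn kernels with $k(x,x)=K$. The letter $C$ denotes absolute constants.

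## 2 CONSTRUCTION OF SHARP ROBUST TESTS

### 2.1 Testing framework and minimax separation

**Corruption.** An adversary sees the clean data $\widetilde{\mathcal X}$ and replaces at most $r$ entries, producing $\mathcal X$. The test draws its own randomness afterwards. A test is *valid* if it rejects with probability at most $\alpha$ under every null distribution and every attack.

**Separation.** For a test $\Psi$, let $\rho(\Psi)$ be the infimum of those $\rho$ for which $\Psi$ has power at least $1-\beta$, under every attack, against every distribution with discrepancy (MMD or HSIC) at least $\rho$. The minimax separation $\rho^*$ is the infimum of $\rho(\Psi)$ over all valid, possibly randomised, tests.

**The constant.** For $b\ge0$, let $c(b)$ be the unique positive solution $c$ of
$$\mathbb P\bigl(|\xi+b+c|\le b+z_{\alpha/2}\bigr)=\beta. \tag{1}$$
Our exact results use Assumption 1 of the appendix, namely $\alpha\le0.05$, $\beta\le0.4$ and $z_{\alpha/2}+z_\beta\ge3.601$. It covers all $\alpha,\beta\le0.05$, as well as $(\alpha,\beta)=(0.01,0.15)$ and $(0.005,0.2)$. Under this assumption, Lemma 5 shows that
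$$0<z_{\alpha/2}+z_\beta-c(b)<10^{-6}\qquad\text{for all }b\ge0 .$$

### 2.2 SDC procedure

Let $T$ be a statistic that changes by at most $\Delta$ when one entry of the unpermuted data is replaced. Call $(\tau,\delta)$ a *margin* if, for a uniform permutation $\pi$,
$$\mathbb P_\pi\bigl(|T(\mathcal X^\pi)-T(\widetilde{\mathcal X}^\pi)|>\tau\bigr)\le\delta^2$$
for all fixed datasets $\mathcal X,\widetilde{\mathcal X}$ that differ in at most $r$ entries.

> **Algorithm 1: SDC procedure**
>
> **Inputs:** data $\mathcal X$, budget $r$, level $\alpha$, statistic $T$, sensitivity $\Delta$, margin $(\tau,\delta)$, integer $B$.
>
> Draw independent uniform permutations $\pi_1,\dots,\pi_B$. Set $T_0=T(\mathcal X)$, $T_i=T(\mathcal X^{\pi_i})$ and
> $$\hat p=\frac{1+\#\{1\le i\le B:\ T_i\ge T_0-r\Delta-\tau\}}{B+1}.$$
> **Output:** reject if $\hat p\le\alpha-2\delta$.

**Lemma 1 (Validity of SDC).** *If the null law of the clean data is invariant under the permutations, then Algorithm 1 is valid at every sample size.*

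In both applications we take
$$\delta=\frac{\alpha r}{4n},\qquad \tau=4\Lambda\sqrt{r\log(2/\delta^2)}, \tag{2}$$
for a scale $\Lambda$ given below. Appendix C.3 verifies that this is a margin. For $r=0$ we set $\tau=0$, and Algorithm 1 is then the ordinary permutation test.

## 3 EXACT SEPARATION FOR ROBUST TWO-SAMPLE TESTING

**Robust two-sample testing.** The clean data are independent samples $Y_1,\dots,Y_n\sim P$ and $Z_1,\dots,Z_m\sim Q$, with $2\le n\le m$. At most $r\le n$ points of the pooled sample are replaced. The null hypothesis is $P=Q$.

**MMD statistic.** We have $\mathrm{MMD}_k(P,Q)=\|\mathbb E_Pf-\mathbb E_Qf\|$. The statistic $T$ is its plug-in estimate, and permutations act on the pooled sample. With $D=D_k$, put
$$\Delta=\frac Dn,\qquad \Lambda=D\Bigl(\frac1n+\frac1m\Bigr),\qquad v=\frac D2\sqrt{\frac1n+\frac1m},\qquad b=\frac{2r\Delta}{v}.$$

**sdcMMD.** This is Algorithm 1 with the above choices and the margin (2). It costs the same as the ordinary permutation test.

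**Theorem 1 (Exact minimax separation in MMD).** *Let $k$ be any bounded kernel.*

*(i) (Finite samples) If $\alpha+\beta\le0.4$, $B\ge4/\alpha$ and $H=\log(1/(\alpha\beta))$, then*
$$D\max\Bigl\{\frac{2r}n\wedge1,\ \sqrt{\frac{H}{10n}}\wedge\frac14\Bigr\}\le\rho^*\le\rho(\mathrm{sdcMMD})\le\frac{2Dr}n+CD\sqrt{\frac Hn}.$$

*(ii) (Exact expansion) Fix $\alpha,\beta$ satisfying Assumption 1. Let $n\to\infty$ with arbitrary $m\ge n$ and $r=o(n)$. Then*
$$\rho^*=\frac{2Dr}n+c(b)\,\frac D2\sqrt{\frac1n+\frac1m}+o(n^{-1/2}). \tag{3}$$
*If $k$ has a positive spectral density (Assumption 2) and $B\to\infty$, then $\rho(\mathrm{sdcMMD})$ has the same expansion.*

*(iii) (Suboptimality of dcMMD) If $0\le k\le K$, $3r\le n$ and $\beta<1/2$, then $\rho(\mathrm{dcMMD})\ge3Dr/n$.*

For kernels outside Assumption 2, the bound (3) is reached by spending a vanishing part of the level on a second sdcMMD test, with kernel $k+k^2$.

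**Low corruption regime.** If $r=o(\sqrt n)$ then $\rho^*\sim c(0)v$, so robustness costs nothing even in the constant. At $r=0$, under Assumptions 1 and 2, no test asymptotically improves on the worst-case separation of the ordinary MMD permutation test.

**Critical regime.** If $r\asymp\sqrt n$, the two terms of (3) are comparable. The costs of corruption and of sampling add, apart from the minute dependence of $c(b)$ on $b$.

**High corruption regime.** No pair of distributions has MMD above $D$. Hence, for fixed $\alpha,\beta$, part (i) gives $\rho^*\sim D\min\{2r/n,1\}$ whenever $r\gg\sqrt n$, including $r\asymp n$. For $r\le n/3$, dcMMD misses this value by a factor of at least $3/2$.

**Why two points are least favourable.** The right side of (3) is $D$ times the separation for comparing two coins. A comparison of variances does not suffice to prove this. At $\alpha=0.05$, a fair coin has null quantile $1.960\,v$, while the uniform law on three equidistant features has the *larger* quantile $1.999\,v$. Lemmas 3–5 show that, under Assumption 1, every such increase is offset by a smaller variance under the alternative.

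**Other error levels.** For all $\alpha\le0.05$ and $\beta\le0.4$, the lower bound in (3) still holds. The upper bound holds with $c(b)$ replaced by
$$\bar c=\sqrt{1.5\,(z_{\alpha/2}+z_\beta-1.2)^2+4.32}.$$
At $(\alpha,\beta)=(0.05,0.2)$, this places the second constant between $2.80$ and $2.86$.

## 4 EXACT SEPARATION FOR ROBUST INDEPENDENCE TESTING

**Robust independence testing.** The clean data are $n\ge2$ independent pairs $(Y_i,Z_i)$ with common law $P$, and at most $r\le n$ pairs are replaced. The null hypothesis is that $P$ is a product measure.

**HSIC statistic.** We have $\mathrm{HSIC}_{k,\ell}(P)=\|\mathcal C(P)\|$, where
$$\mathcal C(P)=\mathbb E[f(Y)\otimes g(Z)]-\mathbb Ef(Y)\otimes\mathbb Eg(Z).$$
The statistic $T$ is the plug-in estimate, and permutations act on the $Z_i$. The effect of a corrupted pair is measured by
$$\Gamma=\sup\bigl\|(f_1-f_0)\otimes(g_1-g_0)-(f_2-f_0)\otimes(g_2-g_0)\bigr\|,$$
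where $f_0,f_1,f_2$ range over the values of $f$, and $g_0,g_1,g_2$ over those of $g$.

**Lemma 2 (Unpermuted sensitivity of HSIC).** *Replacing one pair changes $T$ by at most $\Gamma/n$, and $D_kD_\ell\le\Gamma\le\sqrt{3/2}\,D_kD_\ell$. If $k,\ell$ are non-negative translation-invariant kernels vanishing at infinity, with maxima $K,L$, then $\Gamma=\sqrt{6KL}$.*

**sdcHSIC.** This is Algorithm 1 with the margin (2) and
$$\Delta=\frac\Gamma n,\qquad\Lambda=\frac{D_kD_\ell}n,\qquad v=\frac{D_kD_\ell}{4\sqrt n},\qquad b=\frac{2r\Delta}v .$$

**Theorem 2 (Exact minimax separation in HSIC).** *Let $k,\ell$ be any bounded kernels.*

*(i) (Finite samples) With $\alpha,\beta,B,H$ as in Theorem 1(i),*
$$\max\Bigl\{\frac{2\Gamma r}n\Bigl(1-\sqrt{\frac{8r}n}\Bigr),\ \frac{D_kD_\ell}2\Bigl(\sqrt{\frac H{10n}}\wedge\frac14\Bigr)\Bigr\}\le\rho^*\le\rho(\mathrm{sdcHSIC})\le\frac{2\Gamma r}n+C\Gamma\sqrt{\frac Hn}.$$
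*In particular, $\rho^*\sim2\Gamma r/n$ for fixed $\alpha,\beta$ and $\sqrt n\ll r\ll n$.*

*(ii) (Sampling constant) Under Assumption 1, for $r=o(n)$,*
$$\bigl(c(0)-o(1)\bigr)v\le\rho^*\le\frac{2\Gamma r}n+\bigl(c(b)+o(1)\bigr)v .$$
*In particular, $\rho^*\sim c(0)D_kD_\ell/(4\sqrt n)$ for $r=o(\sqrt n)$. If both kernels satisfy Assumption 2 and $B\to\infty$, then sdcHSIC achieves the upper bound.*

For Gaussian kernels, the optimal coefficient of $r/n$ is therefore $2\sqrt{6KL}\approx4.90\sqrt{KL}$. For comparison, the amount that dcHSIC adds to its threshold is already $8\sqrt{KL}\,r(n-1)/n^2$.

## 5 RELATED WORK: EXTREMAL INEQUALITIES AND PERMUTATION LIMITS

Our upper bounds need two inequalities that are equalities for a fair coin. Lemma 3 controls the trace and the top eigenvalue of a covariance jointly by the diameter of the support. For the trace alone, see Lim and McCann (2020). Lemma 4 bounds the quantiles of a Gaussian norm. Its first step is the weight-transfer argument of Székely and Bakirov (2003) and Roosta-Khorasani and Székely (2015). The extremal spectrum that it produces appears in Hallman (2024). The remaining steps turn that reduction into an explicit bound with no loss in rank one.

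Lemmas 7 and 8 apply standard methods: the martingale argument of Maurey (1979), and exchangeable pairs (Chatterjee and Meckes, 2008; Chen and Fang, 2015). The coupling behind our finite-sample lower bounds follows Acharya et al. (2021) and Schrab and Kim (2025), with an attack applied under each hypothesis. The two-point and $2\times2$ submodels are those used by Kim and Schrab (2023).

## 6 CONCLUSION

For every bounded kernel, and under Assumption 1, robust two-sample testing in MMD is as hard as the robust comparison of two coins, up to $o(n^{-1/2})$ and throughout the range $r=o(n)$. Permutation tests reach this limit once corruption of the permuted statistics is charged at its typical size. For independence, the same procedure gives the exact leading constant on both sides of $r\asymp\sqrt n$.

**Limitations and future work.** We have not identified the second MMD constant when $r\asymp n$ or outside Assumption 1. For HSIC, the leading constant remains open when $r\asymp\sqrt n$ and when $r\asymp n$. The numerical factors in (2) are not tuned, so SDC with this margin can be more conservative than DC for moderate $r$. We report no experiments. Finally, SDC requires that the adversary does not know the permutations in advance.

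---

# Supplementary Materials

## A ASSUMPTIONS

**Assumption 1 (Testing errors).** $\alpha\le0.05$, $\beta\le0.4$ and $z_{\alpha/2}+z_\beta\ge3.601$.

**Assumption 2 (Positive spectral density).** The kernel is defined on $\mathbb R^d$ by $k(x,x')=\int e^{i\omega^\top(x-x')}S(\omega)\,d\omega$, with $S$ integrable and positive almost everywhere.

Gaussian, Laplace and Matérn kernels satisfy Assumption 2. It is used only to show that a single SDC test suffices. Below, $z$ stands for $z_{\alpha/2}$, and $z_*=z_{0.025}=1.95996\ldots$

## B AUXILIARY LEMMAS

### B.1 Covariances of sets with bounded diameter

**Lemma 3.** *Consider a finitely supported distribution whose support has Euclidean diameter at most $2$. If its covariance has trace $t$ and top eigenvalue $\sigma^2$, then $\sigma\le1$ and $t+2\sigma^2\le3$. Such a covariance, and any tensor product of two of them, satisfies*
$$\sqrt t-\sigma\le3(1-\sigma). \tag{4}$$

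*Proof.* A subset of $\mathbb R^d$ of diameter at most $2$ lies in a convex body of constant width $2$, and such a body has diameter $2$ (Eggleston, 1958, Chapter 7). Let $e$ be a top unit eigenvector. Points of the body that maximise and minimise $\langle\cdot,e\rangle$ differ by $2$ in this coordinate, so they differ by exactly $2e$. Translate them to $\pm e$.

Every support point $x$ now satisfies $\|x\pm e\|\le2$, that is, $\|x\|^2+2|\langle x,e\rangle|\le3$. Hence $|\langle x,e\rangle|\le1$ and $\|x\|^2+2\langle x,e\rangle^2\le3$. Taking expectations proves the first claim, since variances are at most second moments.

For a tensor product, $\sigma=\sigma_1\sigma_2$ and
$$t\le(3-2\sigma_1^2)(3-2\sigma_2^2)\le(3-2\sigma_1\sigma_2)^2,$$
which is (4). Taking the second factor to be the scalar $1$ covers a single covariance. ∎

### B.2 A Gaussian quantile bound that is exact in rank one

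**Lemma 4.** *Let $G$ be a centred Gaussian vector in $\mathbb R^d$ whose covariance has trace $t$ and top eigenvalue $\sigma^2$. For every $z\ge z_*$,*
$$\mathbb P\bigl(\|G\|>\sigma z+1.2(\sqrt t-\sigma)\bigr)\le\mathbb P(|\xi|>z).$$

*Proof.* We may assume $\sigma=1$. Write $\|G\|^2=V=\sum_i\lambda_i\xi_i^2$ with $\lambda_1=1$, and put $x_t=(z+1.2(\sqrt t-1))^2$. The map $t\mapsto x_t$ is concave, $x_t-t$ is increasing, $x_1>3.8$ and $x_2>6.03$. Consequently
$$x_t\ge t+2\min\{2,t-1\}\qquad(t\ge1). \tag{5}$$

*Step 1: reduction to one fractional weight.* Suppose $1>\lambda_i\ge\lambda_j>0$. Raise $\lambda_i$ and lower $\lambda_j$ at unit speed. Differentiating the Laplace transform $\prod_l(1+2\lambda_ls)^{-1/2}$ shows that $\mathbb P(V>x)$ changes at rate $-2(\lambda_i-\lambda_j)p'(x)$. Here $p$ is the density of $V+\lambda_iE+\lambda_jE'$, with $E,E'$ independent $\chi^2_2$ variables.

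This variable is a sum of independent gamma variables, say with shapes $a_l$ and scales $s_l$. It is self-decomposable, and all self-decomposable laws are unimodal (Yamazato, 1978). Laplace transforms also give
$$xp(x)=\int_0^xp(x-y)\sum_la_le^{-y/s_l}\,dy .$$
Evaluated at a mode, this identity shows that the mode is at most $\sum_la_ls_l=t+2\lambda_i+2\lambda_j$. By (5) this is at most $x_t$, so $p'(x_t)\le0$ and the transfer does not decrease $\mathbb P(V>x_t)$.

After finitely many transfers, the weights consist of $j=\lfloor t\rfloor$ ones and a single weight $u=t-j$.

*Step 2: reduction to integer $t$.* Let $\bar x=(1-u)x_j+ux_{j+1}\le x_t$. In $\mathbb R^{j+1}$, the vector $(1,\dots,1,u)/\bar x$ is a convex combination of $(1,\dots,1,0)/x_j$ and $(1,\dots,1,1)/x_{j+1}$. With $U$ uniform on the unit sphere,
$$\mathbb P\Bigl(\sum_iw_i\xi_i^2>1\Bigr)=\mathbb E\,\psi\Bigl(\sum_iw_iU_i^2\Bigr),\qquad\psi(y)=\mathbb P(\chi^2_{j+1}>1/y).$$
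The integer cases therefore imply the general one, provided that $\psi$ lies below its chord between $y_0=(1-U_{j+1}^2)/x_j$ and $y_1=1/x_{j+1}$.

Since $\psi'(y)\propto y^{-(j+3)/2}e^{-1/(2y)}$, the function $\psi$ is convex on $[0,1/(j+3)]$ and concave afterwards. By (5), this settles $j\ge2$. It also settles $j=1$ when $y_0\le1/4$.

In the remaining case, $\psi(y)=e^{-1/(2y)}$, $y_1\le1/6$ and $1/4<y_0\le1/3.8$. It suffices that the slope of the chord from $y_1$ to $y$ is non-decreasing on $(y_1,1/3.8]$. Equivalently, we need
$$J(y)=\psi'(y)(y-y_1)-\psi(y)+\psi(y_1)\ge0$$
on this interval. The function $J$ vanishes at $y_1$, increases up to $1/4$ and then decreases. At the right endpoint,
$$J(1/3.8)=e^{-1.9}(0.9-7.22\,y_1)+\psi(y_1).$$
This decreases in $y_1\le1/6$, because $\psi'(y_1)\le18e^{-3}<7.22e^{-1.9}$. At $y_1=1/6$ it exceeds $e^{-1.9}(e^{-1.1}-0.304)>0$.

*Step 3: integer $t=j$.* The case $j=1$ is an equality. For $j\ge2$, let $p_j$ be the density of $\chi_j$ and let $d_j=1.2(\sqrt j-1)$. For $y\ge z_*$, the ratio $R(y)=p_j(y+d_j)/p_1(y)$ has logarithmic derivative $(j-1)/(y+d_j)-d_j\le0$. Hence
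$$\frac{\mathbb P(\chi_j>z+d_j)}{\mathbb P(\chi_1>z)}=\mathbb E[R(\chi_1)\mid\chi_1>z]$$
is non-increasing in $z$, and we may take $z=z_*$.

For $j=2$ and $j=3$ we have $x_2>6.03$ and $x_3>8.05$. These exceed the respective 95% chi-squared quantiles, which are below $5.992$ and $7.815$.

For $j\ge4$ we show $R(z_*)\le1$. Put $\gamma=z_*-1.2\in(0.759,0.76)$, and write $z_*+d_j=y\sqrt j$ with $y=1.2+\gamma/\sqrt j\le1.58$. Stirling's lower bound for the gamma function gives
$$p_j(y\sqrt j)\le\pi^{-1/2}\exp\{-\log y-jI(y)\},\qquad I(y)=\frac{y^2-1}2-\log y .$$
As $I''$ is decreasing, so is $I(y)/(y-1)^2$, and this ratio exceeds $0.86$ at $y=1.58$. Therefore
$$\log y+jI(y)\ge\log(1.2+\gamma/\sqrt j)+0.86\,(\gamma+0.2\sqrt j)^2 .$$
As a function of $\sqrt j\ge2$, the right side has derivative at least $-0.13+0.39>0$, and it exceeds $1.6$ at $j=4$. Thus
$$p_j(z_*+d_j)\le\pi^{-1/2}e^{-1.6}<0.114<p_1(z_*).\qquad∎$$

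### B.3 The scalar problem

Comparing densities shows that, for $h\ge x\ge0$, $0\le s\le1$ and $\eta>0$,
$$\mathbb P(|h+\eta+s\xi|\le x)\le e^{-\eta^2/2}\,\mathbb P(|h+s\xi|\le x). \tag{6}$$

**Lemma 5.** *For $\alpha\le0.05$ and $\beta\le0.4$, the constant $c(b)$ exceeds $z+1/4$ and is uniformly continuous in $(b,z)$. Under Assumption 1 we have $0<z+z_\beta-c(b)<10^{-6}$, and, with $\kappa=\max\{3.6-z,0\}$,*
$$\mathbb P\bigl(|b+c(b)+s\xi|\le b+z+\kappa(1-s)\bigr)\le\beta\qquad(0\le s\le1). \tag{7}$$

*Proof.* Put $a=b+z$ and $w=c(b)-z$. Equation (1) becomes
$$\bar\Phi(w)-\bar\Phi(w+2a)=\beta .$$
The left side exceeds $0.4$ at $w=0$, so $0<w<z_\beta$. The solution is continuous in $a$ and tends to $z_\beta$ as $a\to\infty$, which gives uniform continuity.

We have $\bar\Phi(w+2a)\le e^{-2a(a+w)}\bar\Phi(w)$, and the normal hazard rate exceeds $0.79$ on $[0,\infty)$. Hence
$$0.79\,(z_\beta-w)\le-\log\bigl(1-e^{-2a(a+w)}\bigr).$$
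Using $a\ge z_*$ and $w>0$ gives $z_\beta-w<6\cdot10^{-4}$, so $w>1/4$. Under Assumption 1 it follows that $a+w\ge3.6$, and the same inequality then gives $z_\beta-w<10^{-6}$. In particular $w-\kappa>9\cdot10^{-4}$, which proves (7) for $s=0$.

For $s>0$ put $y=1/s\ge1$. The probability in (7) is $F(y)=\bar\Phi(A_1)-\bar\Phi(A_2)$, where
$$A_1=\kappa+(w-\kappa)y,\qquad A_2=(2a+w+\kappa)y-\kappa .$$
Since $A_2-A_1\ge2a$ and $A_2+A_1\ge2(a+w)$,
$$\frac{F'(y)}{\varphi(A_1)}\le-(w-\kappa)+2(a+w)e^{-2a(a+w)}\le-9\cdot10^{-4}+7.2\,e^{-14}<0 .$$
Thus $F(y)\le F(1)=\beta$. ∎

**Lemma 6.** *Let $\alpha\le0.05$, $b\ge0$ and $h=b+z+w$ with $w\ge0$. Let $u,l:\mathbb R\to[0,1]$ be measurable, with $l(x)\le u(y)$ whenever $|x-y|\le b$. Then*
$$\tfrac12\,\mathbb E[l(\xi+h)+l(\xi-h)]\le\mathbb P(|\xi+h|>b+z)+e^{z^2/2}\bigl(\mathbb Eu(\xi)-\alpha\bigr)_+ .$$

*Proof.* Replacing $u,l$ by their even parts preserves the hypothesis and both sides. The left side is then $\mathbb El(X)$, where $X=|\xi+h|$. Let $Y=X-b$ if $X\ge b$. Otherwise draw $Y$ uniformly from $[0,b\wedge1]$. Since $|X-Y|\le b$, we have $\mathbb El(X)\le\mathbb Eu(Y)$.

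Let $R$ be the likelihood ratio of $Y$ with respect to $|\xi|$. The event $X\ge b$ contributes
$$R_0(y)=\tfrac12\bigl[e^{(h-b)y-(h-b)^2/2}+e^{-(h+b)y-(h+b)^2/2}\bigr].$$
This is non-decreasing on $y\ge0$, because $xe^{-x^2/2}$ decreases for $x\ge1$. For $y>1$ we have $R=R_0$.

On $[0,1]$, the event $X\ge b$ contributes at most $2\varphi(w)$ to the density of $Y$. When $b>0$, its complement contributes at most $\mathbb P(X<b)/(b\wedge1)\le2\varphi(z+w)$. As $\varphi(1)>4\varphi(z_*)$, on $[0,1]$ we get
$$R\le\frac{4\varphi(w)}{2\varphi(1)}\le\frac{\varphi(w)}{2\varphi(z)}\le R(z).$$
Thus $(u(y)-\mathbb 1\{y>z\})(R(y)-R(z))\le0$ for all $y\ge0$. Integrating against the law of $|\xi|$ gives
$$\mathbb Eu(Y)\le\mathbb P(Y>z)+R(z)\bigl(\mathbb Eu(\xi)-\alpha\bigr).$$
Finally, $\mathbb P(Y>z)=\mathbb P(X>b+z)$ and $R(z)\le e^{z^2/2}$. ∎

### B.4 Permutation sums

Let $x_1,\dots,x_N$ and $y_1,\dots,y_N$ be vectors in Euclidean spaces with $\sum_iy_i=0$. For a uniform permutation $\pi$, put $W=\sum_ix_i\otimes y_{\pi(i)}$. Centring the $x_i$ leaves $W$ unchanged. Direct computation gives $\mathbb EW=0$ and
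$$\mathrm{Cov}(W)=\frac1{N-1}\Bigl(\sum_i(x_i-\bar x)(x_i-\bar x)^\top\Bigr)\otimes\Bigl(\sum_iy_iy_i^\top\Bigr). \tag{8}$$

**Lemma 7.** *Suppose that at most $s$ of the $x_i$ are non-zero, that $\|x_i\|\le A$, and that $\|y_i-y_j\|\le A'$. Then $\mathbb P(\|W\|>2AA'\sqrt{su})\le e^{-u}$ for $u\ge2$.*

*Proof.* We have $\sum_i\|y_i\|^2\le(N-1)A'^2/2$, so (8) gives $\mathbb E\|W\|\le AA'\sqrt{s/2}$. A transposition changes $\|W\|$ by at most $2AA'$. Revealing the $s$ relevant values of $\pi$ in turn therefore gives a martingale whose increments have conditional range at most $2AA'$. By the Azuma–Hoeffding inequality, $\|W\|\le\mathbb E\|W\|+AA'\sqrt{2su}$ with probability at least $1-e^{-u}$. Lastly, $\sqrt{1/2}+\sqrt{2u}\le2\sqrt u$. ∎

**Lemma 8.** *Suppose that $\sum_ix_i=0$, $\|x_i\|\le2$, $\|y_i\|\le\epsilon$ and $\sum_i\|y_i\|^2\le4$. Let $G\sim N(0,\mathrm{Cov}(W))$, and let $\omega\in C^3(\mathbb R)$ have a compactly supported derivative. Then*
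$$\bigl|\mathbb E\omega(\|W\|^2)-\mathbb E\omega(\|G\|^2)\bigr|\le C_\omega\epsilon,$$
*where $C_\omega$ depends only on bounds for that support and for the first three derivatives of $\omega$.*

*Proof.* Let $F(x)=\omega(\|x\|^2)$. Its Hessian is $2\omega'\,\mathrm{Id}+4\omega''xx^\top$. The second term is bounded in Hilbert–Schmidt norm, and the third derivative of $F$ is a bounded trilinear form. Neither bound depends on the dimension.

Take $I,J$ independent and uniform on $\{1,\dots,N\}$, and swap $\pi(I)$ with $\pi(J)$ to get $\pi'$ and $W'$. Then
$$U=W'-W=-(x_I-x_J)\otimes(y_{\pi(I)}-y_{\pi(J)}),\qquad\mathbb E[U\mid\pi]=-\tfrac2NW .$$
By exchangeability, every vector field $V$ satisfies
$$\mathbb E\langle W,V(W)\rangle=\tfrac N4\,\mathbb E\langle U,V(W')-V(W)\rangle .$$
In particular, $M=\frac N4\mathbb E[UU^\top\mid\pi]$ has mean $\mathrm{Cov}(W)$.

Let $W_s=\sqrt sW+\sqrt{1-s}\,G$, with $G$ independent of everything else. The identity above, Taylor's formula and Gaussian integration by parts give
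$$\frac d{ds}\mathbb EF(W_s)=\tfrac12\,\mathbb E\langle M-\mathbb EM,\nabla^2F(W_s)\rangle+O\bigl(N\,\mathbb E\|U\|^3\bigr).$$
The remainder is $O(\sum_i\|y_i\|^3)=O(\epsilon)$. The first term is
$$O\bigl(\mathbb E|\mathrm{tr}(M-\mathbb EM)|+\mathbb E\|M-\mathbb EM\|_{\rm HS}\bigr).$$

The matrix $M$ is $1/(4N)$ times a sum of $N^2$ terms. The swap alters at most $4N$ of them, each by $O(\epsilon\|y_{\pi(I)}-y_{\pi(J)}\|)$ in trace norm. The random transposition walk has spectral gap $2/N$ (Diaconis and Shahshahani, 1981), which means that $\mathrm{Var}(h)\le\frac N4\mathbb E(h(\pi')-h(\pi))^2$ for every function $h$. Apply this to $\mathrm{tr}\,M$ and to the entries of $M$. Since $\mathbb E\|y_{\pi(I)}-y_{\pi(J)}\|^2\le8/N$, both expectations in the last display are $O(\epsilon)$. Integrating over $s\in(0,1)$ finishes the proof. ∎

## C PROOFS OF THE MAIN RESULTS

**Additional notation.** Let $\theta$ be the population MMD or HSIC. Tildes mark quantities computed from the clean data. In both problems, the permuted statistic is the norm of a permutation sum $W$:

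- For MMD, $N=n+m$ and the $x_i$ are the centred pooled features. The weights are $y_i=1/n$ for $i\le n$ and $y_i=-1/m$ otherwise.
- For HSIC, $N=n$, $x_i=f(Y_i)-\bar f$ and $y_i=(g(Z_i)-\bar g)/n$.

In both cases $\Lambda\sqrt n\le4v$.

### C.1 Proof of Lemma 1

Let $\tilde p=(1+\#\{1\le i\le B:\widetilde T_i\ge\widetilde T_0\})/(B+1)$ be the clean permutation p-value. Under the null, $\mathbb P(\tilde p\le u)\le u$ for all $u\ge0$ (Hemerik and Goeman, 2018).

Let $M$ count the indices $i\ge1$ with $|T_i-\widetilde T_i|>\tau$. Since $\widetilde T_0\ge T_0-r\Delta$, we have $\tilde p\le\hat p+M/(B+1)$. Rejection therefore forces $\tilde p\le\alpha-\delta$ or $M>\delta(B+1)$. The permutations are independent of both datasets, so $\mathbb EM\le B\delta^2$. The two events thus have probabilities at most $\alpha-\delta$ and $\delta$. ∎

### C.2 Proof of Lemma 2

Let $P_s$, $0\le s\le1$, interpolate linearly between two empirical measures that differ in one pair. Let $\mu_s,\nu_s$ be its feature means. If features $(f_2,g_2)$ are replaced by $(f_1,g_1)$, then
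$$n\frac d{ds}\mathcal C(P_s)=(f_1-\mu_s)\otimes(g_1-\nu_s)-(f_2-\mu_s)\otimes(g_2-\nu_s).$$
This is affine in $(\mu_s,\nu_s)$, so its norm is at most $\Gamma$. Integration gives the sensitivity bound.

Taking $f_2=f_0$ shows $\Gamma\ge D_kD_\ell$. For the upper bound, normalise both diameters to $1$. Let $A_1,A_2,A_3\in[0,1]$ be the squared lengths of $f_1-f_0$, $f_2-f_0$ and $f_1-f_2$, and define $B_1,B_2,B_3$ likewise from $g$. The squared norm in the definition of $\Gamma$ is
$$A_1\frac{B_1-B_2+B_3}2+A_2\frac{B_2-B_1+B_3}2+A_3\frac{B_1+B_2-B_3}2 .$$
Any one or two of the three fractions sum to at most $1$, and all three sum to at most $3/2$. Hence $\Gamma^2\le3/2$. The value $3/2$ is approached when all $A_i,B_i\to1$. For the kernels in the last claim, this happens for three distant points, and $D_kD_\ell=2\sqrt{KL}$. ∎

### C.3 Margins and finite-sample upper bounds

**The margin.** Let $u=\log(2/\delta^2)$. For MMD, $W-\widetilde W$ is a permutation sum with at most $r$ non-zero $x_i$, namely the changes in the features. Lemma 7 bounds its norm by $2\Lambda\sqrt{ru}$, outside an event of probability $\delta^2/2$. For HSIC, replace the $Y_i$ first and the $Z_i$ second, and apply the same bound to each step. So (2) is a margin in both problems.

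Moreover,
$$\tau\le16v\sqrt{\frac rn\log\frac{32n^2}{\alpha^2r^2}} .$$
This is at most $Cv\sqrt{\log(e/\alpha)}$ for all $r\le n$. It is $o(v)$ when $r=o(n)$ and $\alpha$ is fixed.

**Power.** Now let $u=\log(8/(\alpha\beta))$ and $x=2\Lambda\sqrt{nu}$. For every dataset, Lemma 7 gives $\mathbb P_\pi(T(\mathcal X^\pi)>x)\le\alpha\beta/8$. For MMD, this application exchanges the two factors and adds $1/m$ to every weight, which leaves only $n$ non-zero weights.

By Markov's inequality, with probability at least $1-\beta/2$, at most $\alpha(B+1)/4$ of the permuted statistics exceed $x$. On that event, $\widetilde T_0>x+2r\Delta+\tau$ implies $\hat p\le\alpha/2\le\alpha-2\delta$.

The clean empirical mean difference is unbiased, and the clean empirical cross-covariance has mean $(1-1/n)\mathcal C(P)$. Jensen's inequality thus gives $\mathbb E\widetilde T_0\ge\theta-Cv$. The squared bounded differences of $\widetilde T_0$ sum to at most $24v^2$. By McDiarmid's inequality, $\widetilde T_0\ge\theta-Cv\sqrt u$ with probability at least $1-\beta/2$. Hence, for all $\alpha,\beta\in(0,1)$ and $B\ge4/\alpha$,
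$$\rho(\mathrm{SDC})\le2r\Delta+Cv\sqrt{\log(8/(\alpha\beta))}. \tag{9}$$
This proves the upper bounds in Theorems 1(i) and 2(i). ∎

### C.4 Exact upper bounds

Let $\theta_+\ge\theta$ be the discrepancy for the kernels $k+k^2$ and $\ell+\ell^2$. Their feature maps are $(f,f\otimes f)$ and $(g,g\otimes g)$.

**Proposition 1.** *Let Assumption 1 hold, let $r=o(n)$ and $B\to\infty$, and fix $\epsilon>0$. Take any sequence of attacks and of alternatives with $\theta_+\to0$ and $h:=\theta/v\ge b+c(b)+\epsilon$. Then the type II error of SDC has upper limit strictly below $\beta$.*

*Proof.* Fix a small $\eta>0$.

*Step 1: the clean statistic.* Let $e$ be the unit vector along $\mathbb E_Pf-\mathbb E_Qf$, or along $\mathcal C(P)$. Define, respectively,
$$\Sigma=\frac4{D^2}\mathrm{Cov}_P(f)\qquad\text{or}\qquad\Sigma=\frac4{D_k^2}\mathrm{Cov}(f(Y))\otimes\frac4{D_\ell^2}\mathrm{Cov}(g(Z)).$$
Put $s^2=\langle e,\Sigma e\rangle$. A real variable with range at most $2$ has variance at most $1$, so $s\le1$. Projecting on $e$ gives
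$$\widetilde T_0/v\ge|h+S_n|-o_P(1),$$
where $S_n$ is a sum of independent centred terms, each of size $O(n^{-1/2})$. For HSIC, the remainder comes from $(\bar f-\mathbb Ef)\otimes(\bar g-\mathbb Eg)$, which has norm $O_P(1/n)$.

We claim that $\mathrm{Var}(S_n)=s^2+o(1)$. For MMD, the first two moments of $\langle e,f\rangle$ under $P$ and $Q$ differ by at most $\theta_+$, which gives the claim. For HSIC,
$$nv^2\,\mathrm{Var}(S_n)=\mathbb E\langle e,(f-\mathbb Ef)\otimes(g-\mathbb Eg)\rangle^2-\theta^2 .$$
The square inside the expectation is a unit-norm linear functional of $(f-\mathbb Ef)^{\otimes2}\otimes(g-\mathbb Eg)^{\otimes2}$. These two factors are uniformly bounded affine images of $(f,f\otimes f)$ and $(g,g\otimes g)$. Replacing $P$ by the product of its marginals therefore changes the expectation by $O(\theta_+)$, and turns it into $nv^2s^2$. The claim follows.

By Lindeberg's theorem, applied along subsequences on which $s$ converges, the Lévy distance between the laws of $S_n$ and $s\xi$ tends to zero.

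*Step 2: the permuted statistics.* Condition on the corrupted data. By (8), $W/v$ has covariance $\frac N{N-1}\widehat\Sigma$. Here $\widehat\Sigma$ is defined like $\Sigma$, from the pooled empirical covariance for MMD and from the two marginal empirical covariances for HSIC. Let $\hat\sigma^2$ be its top eigenvalue.

Sampling changes these covariances by $O_P(n^{-1/2})$ in Hilbert–Schmidt norm, and corruption changes them by $O(r/n)$. Together with $\theta_+\to0$, this gives
$$\hat\sigma^2\ge\langle e,\widehat\Sigma e\rangle=s^2+o_P(1).$$

Lemma 3 applies to $\widehat\Sigma$ for every dataset. Combine (4) with Lemma 4 at $z+\eta/2$. For $G\sim N(0,\widehat\Sigma)$, and $\kappa$ as in Lemma 5, we get
$$\mathbb P\bigl(\|G\|>z+\eta/2+\kappa(1-\hat\sigma)\bigr)\le\alpha_\eta:=\mathbb P(|\xi|>z+\eta/2)<\alpha. \tag{10}$$
After rescaling the features to diameter $2$, the sum $W/v$ satisfies the hypotheses of Lemma 8 with $\max_i\|y_i\|\le2/\sqrt n$. Put $x=z+\kappa(1-s)+\eta$. Apply Lemma 8 to a smooth cutoff that rises from $0$ at $(x-\eta/4)^2$ to $1$ at $x^2$. With probability tending to one over the data,
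$$\mathbb P_\pi\bigl(T(\mathcal X^\pi)>vx\bigr)\le\alpha_\eta+o(1).$$
Since $B\to\infty$, $\delta\to0$ and $\tau=o(v)$, the test rejects whenever $\widetilde T_0/v>b+x+\eta$, outside an event of vanishing probability.

*Step 3: comparison with rank one.* Put $b'=b+3\eta$. By Steps 1 and 2, the type II error is at most
$$\mathbb P\bigl(|h+s\xi|\le b'+z+\kappa(1-s)\bigr)+o(1).$$
By uniform continuity of $c$, we can choose $\eta$ so that $h\ge b'+c(b')+\eta$ along the whole sequence. Then (6) and (7) bound the error by $e^{-\eta^2/2}\beta+o(1)$. ∎

**Kernels satisfying Assumption 2.** Here $\mathrm{MMD}_k^2=\int|\widehat P-\widehat Q|^2S$, where hats denote characteristic functions. The kernel $k+k^2$ has spectral density $S_+=S+S*S$. For every $M>0$,
$$\theta_+^2\le M\theta^2+4\int_{\{S_+>MS\}}S_+ ,$$
and the integral tends to zero as $M\to\infty$. So $\theta\to0$ implies $\theta_+\to0$. The same argument applies to HSIC, with products of spectral densities.

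Suppose that for infinitely many $n$, some alternative with $\theta\ge(b+c(b)+\epsilon)v$ and some attack give type II error above $\beta$. Then (9) forces $\theta\to0$, and this contradicts Proposition 1. Hence $\rho(\mathrm{SDC})\le(b+c(b)+o(1))v$.

**General kernels.** Fix a small $\gamma>0$. Run SDC at level $\alpha-\gamma$ with the original kernels, and at level $\gamma$ with the enlarged kernels. Reject if either test rejects. This test is valid.

By (9) for the second test, any sequence of alternatives with type II error above $\beta$ has $\theta_+\to0$. Proposition 1 then applies to the first test, since $(\alpha-\gamma,\beta)$ satisfies Assumption 1. Let $n\to\infty$ and then $\gamma\to0$, using uniform continuity of $c$. This proves the upper bounds in Theorems 1(ii) and 2(ii). ∎

**The bound with $\bar c$.** For MMD, Lemma 3 and the Cauchy–Schwarz inequality give
$$\sigma z+1.2(\sqrt t-\sigma)\le\sigma z+1.2\bigl(\sqrt{3-2\sigma^2}-\sigma\bigr)\le\bar c-z_\beta\sigma .$$
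Use this in (10). The bound in Step 3 becomes $\mathbb P(h+s\xi\le b'+\bar c-z_\beta s)+o(1)$. When $h\ge b+\bar c+4\eta$, this is at most $\bar\Phi(z_\beta+\eta)+o(1)$. The rest of the argument is unchanged, and needs only $\alpha\le0.05$ and $\beta\le0.4$.

### C.5 Finite-sample lower bounds and Theorem 1(iii)

All our submodels have finite support. For a valid test, let $\Psi(\mathcal X)$ be its rejection probability on the dataset $\mathcal X$. Let $\overline\Psi(\mathcal X)$ and $\underline\Psi(\mathcal X)$ be the maximum and minimum of $\Psi$ over datasets on that support within Hamming distance $r$ of $\mathcal X$. Validity gives $\mathbb E\overline\Psi\le\alpha$ under the null. Robust power requires $\mathbb E\underline\Psi\ge1-\beta$. By passing through a midpoint,
$$\underline\Psi(\mathcal X)\le\overline\Psi(\mathcal X')\quad\text{whenever $\mathcal X,\mathcal X'$ differ in at most $2r$ entries.} \tag{11}$$

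A binomial law with integer mean has that mean as its median (Kaas and Buhrman, 1980). So samples of size $n$ from two laws at total variation distance at most $2r/n$ can be coupled to differ in at most $2r$ entries with probability at least $1/2$. If an alternative and a null can be coupled in this way, then (11) bounds the robust power by $\alpha+1/2<1-\beta$.

**MMD.** Label as $0$ and $1$ two points whose feature distance $d$ is arbitrarily close to $D$. For Bernoulli laws on these points, the MMD is $d$ times the difference of the parameters.

Take $Q=\mathrm{Ber}(0)$ and $P=\mathrm{Ber}((2r/n)\wedge1)$, and compare with the null $(Q,Q)$. The coupling gives $\rho^*\ge D\,((2r/n)\wedge1)$.

Next take $Q=\mathrm{Ber}(1/2)$ and $P=\mathrm{Ber}(1/2+\epsilon)$ with $\epsilon\le1/4$, and no attack. The two Kullback–Leibler divergences between this experiment and the null $(Q,Q)$ sum to $n\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le5n\epsilon^2$. By data processing, a test with errors at most $\alpha$ and $\beta$ requires
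$$5n\epsilon^2\ge(1-\alpha-\beta)\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\ge0.6\,(H+\log0.6)\ge\frac H2 ,$$
where we used $H\ge\log25$. This completes Theorem 1(i).

**dcMMD.** That test can reject only if $T_0>2r\sqrt{2K}/n$, and this threshold is at least $2rD/n$. Take $Q=\mathrm{Ber}(0)$ and $P=\mathrm{Ber}(3r/n)$. With probability at least $1/2$, the first sample contains at most $3r$ ones. Resetting up to $r$ of them leaves $T_0\le2rd/n$. The power is thus at most $1/2$ at separation $3rd/n$, which proves Theorem 1(iii).

**HSIC.** For the first term we may assume $p=2r/n<1/4$. Put $\gamma=\sqrt p$. Choose features that nearly attain $\Gamma$, identify points with their features, and translate so that $f_0=0$ and $g_0=0$. Let $P_0$ be the product of $(1-\gamma)\delta_{f_0}+\gamma\delta_{f_2}$ and $(1-\gamma)\delta_{g_0}+\gamma\delta_{g_2}$. Obtain $P$ from $P_0$ by moving mass $p$ from $(f_2,g_2)$ to $(f_1,g_1)$. Their total variation distance is at most $p$, and
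$$\mathcal C(P)=p\Bigl[f_1\otimes g_1-\bigl(f_2+\gamma(f_1-f_2)\bigr)\otimes\bigl(g_2+\gamma(g_1-g_2)\bigr)\Bigr].$$
The bracket is within $2\gamma D_kD_\ell\le2\gamma\Gamma$ of $f_1\otimes g_1-f_2\otimes g_2$. The coupling therefore gives $\rho^*\ge p\,\Gamma(1-2\sqrt p)$.

For the second term, label as $\pm1$ two points in each space, at feature distances $d_k,d_\ell$ close to the diameters. Let
$$\mathbb P(Y=i,Z=j)=\frac{1+2\epsilon ij}4,\qquad i,j\in\{-1,1\}. \tag{12}$$
Here $\mathrm{HSIC}=|\epsilon|d_kd_\ell/2$. The number of indices with $Y_i=Z_i$ is sufficient and has law $\mathrm{Bin}(n,1/2+\epsilon)$. The divergence calculation above applies unchanged and completes Theorem 2(i). ∎

### C.6 Exact lower bounds

This subsection uses only $\alpha\le0.05$ and $\beta\le0.4$.

**MMD.** Use two points at feature distance $d\ge D(1-1/n)$. Put $v_0=v/D$, so that $b=2r/(nv_0)$. Fix $0<\epsilon<1/4$ and let $h=b+c(b)-\epsilon$. Then $h\ge b+z$ by Lemma 5, and $hv_0\to0$. Suppose that, for infinitely many $n$, a valid test has robust power $1-\beta$ against all alternatives with MMD equal to $dhv_0$.

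Let $\mathcal U(i,j)$ and $\mathcal L(i,j)$ be the averages of $\overline\Psi$ and $\underline\Psi$ over binary datasets with $i$ ones in the first sample and $j$ in the second. Uniform random subsets of two different sizes can be coupled to be nested. So (11) gives
$$\mathcal L(i,j)\le\mathcal U(i',j)\qquad\text{when }|i-i'|\le2r. \tag{13}$$

We now randomise the common parameter, so that only the difference of the two proportions carries information. Draw $p\sim N(1/2,n^{-1/2})$, where $n^{-1/2}$ is the variance, and clip it to $[1/4,3/4]$. For $\gamma\in\{0,h,-h\}$, take
$$Q=\mathrm{Ber}(p),\qquad P=\mathrm{Ber}(p+\gamma v_0).$$
Add independent uniform variables on $[0,1)$ to the two counts, and divide by $n$ and $m$ to obtain $A$ and $A'$.

Both Bernoulli parameters tend to $1/2$ in probability. By the de Moivre–Laplace local limit theorem and Scheffé's lemma, the law of $(A,A')$ given $p$ is within $o_P(1)$ in total variation of
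$$N\Bigl(p+\gamma v_0,\frac1{4n}\Bigr)\otimes N\Bigl(p,\frac1{4m}\Bigr).$$
Put $X=(A-A')/v_0$ and average over $p$. Then $(X,A')$ is within $o(1)$ in total variation of a Gaussian vector with means $(\gamma,1/2)$, variances $1$ and $n^{-1/2}+1/(4m)$, and correlation $O(n^{-1/4})$. It is therefore within $o(1)$ of $N(\gamma,1)\otimes\mu_n$, for a law $\mu_n$ that does not depend on $\gamma$.

Define
$$u(x)=\int\mathcal U\bigl(\lfloor n(y+v_0x)\rfloor,\lfloor my\rfloor\bigr)\,d\mu_n(y),$$
with the two arguments clipped to $[0,n]$ and $[0,m]$. Define $l$ from $\mathcal L$ in the same way. By (13), $l(x)\le u(x')$ whenever $|x-x'|\le b$. Validity gives $\mathbb Eu(\xi)\le\alpha+o(1)$, and the assumed power gives $\mathbb El(\xi\pm h)\ge1-\beta-o(1)$.

Lemma 6, followed by (6) and (1), now yields
$$1-\beta\le\mathbb P(|\xi+h|>b+z)+o(1)\le1-e^{\epsilon^2/2}\beta+o(1),$$
a contradiction. Hence, for all large $n$,
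$$\rho^*\ge dhv_0\ge\bigl(b+c(b)-\epsilon\bigr)v-D/n .$$
Since $\epsilon$ is arbitrary, Theorem 1(ii) follows.

**HSIC.** Use the model (12) with parameter $\gamma/(2\sqrt n)$ and no attack. Its HSIC is $(1-o(1))|\gamma|v$. After the same smoothing and standardisation, the sufficient count converges in total variation to $N(\gamma,1)$. Let $u=l$ be the conditional rejection probability given this statistic. Apply Lemma 6 with $b=0$, $h=c(0)-\epsilon$ and $\gamma\in\{0,h,-h\}$. The same contradiction gives $\rho^*\ge(c(0)-o(1))v$, which completes Theorem 2(ii). ∎
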